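# On the maximal power of information engines with nonlinear sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overdamped particle in $\mathbb R^d$ is observed in white noise through a nonlinear sensor with $m$ channels and bounded derivatives, and is steered by an unconstrained feedback potential. For each such sensor, at every noise level and every efficiency $\eta\in(0,1)$, we determine the maximal long-run power up to an explicit factor. It lies between $\eta k_BT\,\mathcal C$ and $K\eta k_BT\,\mathcal C$. Here $\mathcal C$ is the supremal rate at which the same sensor acquires information about an *uncontrolled particle in equilibrium* whose mobility is multiplied by $1-\eta$. In every dimension, one may take $K<1.65$ for translation-invariant sensors and $K=10/3$ for scalar sensors. In general $K=O(\min\{d,m\})$, and this order cannot be improved. The lower bound comes from an explicit feedback law whose efficiency is exactly $\eta$.

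## I. Introduction

Szilard's engine turned Maxwell's demon into a question of exchange rates: one nat of information buys at most $k_BT$ of work. Stochastic thermodynamics has extended this accounting to noisy and repeated measurements [2], [3]. For an overdamped particle under continuous nonlinear observation, Taghvaei, Movilla Miangolarra, Fu, Chen and Georgiou [1] combined filtering with optimal transport to obtain

$$\boxed{\ \mathcal W\ \ge\ \Delta\mathcal F+\frac{\gamma}{t_f}\mathrm W_2^2-k_BT(\mathcal I-\mathcal I_f)\ }\tag{1}$$

Here $\mathcal W$ is the work supplied in time $t_f$, $\mathrm W_2$ is the Wasserstein distance between the endpoint distributions, $\mathcal I$ is the information acquired, and $\mathcal I_f$ is the part left unused.

Inequality (1) does not say how much power a given sensor is worth, because $\mathcal I$ depends on the protocol. A controller that keeps the particle in equilibrium with its own belief dissipates nothing, but soon has little left to learn. To keep information flowing it must let the belief spread, and spreading dissipates. This conflict was resolved in [1] for a linear sensor and a harmonic trap of fixed stiffness. Tight bounds and control laws beyond the linear Gaussian case were left open.

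Other exact optimizations for monitored Langevin particles also rest on linear Gaussian structure [4]–[7]. Non-Gaussian optimal protocols are known when the endpoint distributions of system and memory are prescribed [8]. Power–efficiency trade-offs have been expressed through the fluctuations of the engine at hand [9], [10]. Performance has also been optimized at a given information rate, with the measurement channel left free [11]. To our knowledge, the published results do not determine the maximal power of a prescribed nonlinear sensor, even up to a constant factor.

We show that, for smooth sensors with bounded derivatives and unconstrained potentials, the maximal power at efficiency $\eta$ satisfies

$$\boxed{\ \eta k_BT\,\mathcal C\big((1-\eta)D\big)\ \le\ \mathcal P(\eta)\ \le\ K\,\eta k_BT\,\mathcal C\big((1-\eta)D\big)\ }$$

Here $D=k_BT/\gamma$, and $\mathcal C(\kappa)$ is the supremal information rate for a particle of diffusivity $\kappa$ in equilibrium in a static trap. The factor $K$ depends only on the dimensions. It is an absolute constant for translation-invariant sensors and for scalar sensors, the latter being the setting of [1]. The lower bound is approached by the law

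$$U_t=(1-\eta)\,U_{\rm trap}-\eta\,k_BT\log p_t ,$$

where $p_t$ is the conditional density of the particle given the record.

Sections II and III set up the filtering identities and the model. Section IV analyzes the feedback law, and Section V proves the main result. Section VI gives formulas that require no filtering computation. Section VII shows that the dependence on dimension is necessary, and Section VIII lists what remains open.

## II. Preliminaries on nonlinear filtering

For a density $p$ on $\mathbb R^d$, write $\mathcal H(p)=-\int p\log p$ and $\mathcal J(p)=\int|\nabla\log p|^2p$. The Fisher information $\mathcal J$ is weakly lower semicontinuous and does not increase under convolution. It satisfies Stam's inequality $\mathcal H(p)\ge\frac d2\log(2\pi ed/\mathcal J(p))$ [12].

Throughout, a *sensor* is a nonconstant smooth map $h:\mathbb R^d\to\mathbb R^m$ whose derivatives of every order $\ge1$ are bounded. The sizes of these derivatives do not enter our constants. Consider

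$$\mathrm dX_t=b_t(X_t)\,\mathrm dt+\sqrt{2D}\,\mathrm dB_t,\qquad \mathrm dZ_t=h(X_t)\,\mathrm dt+\mathrm dV_t ,\tag{2}$$

where $B,V$ are independent Brownian motions. A noise strength $\sigma_v$ is absorbed by replacing $h$ with $h/\sigma_v$. The field $b_t$ is progressively measurable for the filtration $\mathcal Z_t$ of $Z$. We assume that $\mathbb E\int_0^{t_f}|b_t(X_t)|^2\mathrm dt<\infty$ and that $X_0$ has finite second moment and finite entropy. Below, $\mathbb E\int$ stands for $\mathbb E\int_0^{t_f}\mathrm dt$, with fields evaluated at $X_t$.

Let $p_t$ be the law of $X_t$ given $\mathcal Z_t$, let $\hat f_t=\mathbb E[f(X_t)|\mathcal Z_t]$, and set

$$\mathcal I=\tfrac12\,\mathbb E\!\int|h-\hat h_t|^2,\qquad \mathcal I_f=\mathcal H(X_{t_f})-\mathcal H(X_{t_f}|\mathcal Z_{t_f}).$$

Without feedback, $\mathcal I$ is the mutual information between the paths of $X$ and $Z$ [13]. With feedback it is the directed information, or transfer entropy.

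For $f\in C^2$ with bounded first and second derivatives, the filtering equation [14] reads

$$\mathrm d\hat f_t=\mathbb E[b\cdot\nabla f+D\Delta f\,|\,\mathcal Z_t]\,\mathrm dt+\mathbb E[f\,(h-\hat h_t)\,|\,\mathcal Z_t]\cdot\mathrm d\xi_t ,\tag{3}$$

where $\mathrm d\xi_t=\mathrm dZ_t-\hat h_t\mathrm dt$ defines a $\mathcal Z_t$-Brownian motion.

A *kernel* is a smooth positive density $\phi$ with finite second moment and $|\nabla\phi|+|\nabla^2\phi|\le C\phi$. Examples are the dilates of $ce^{-\sqrt{1+|x|^2}}$ and their convolutions with any law of finite second moment.

**Proposition II.1.** *Under the assumptions above, $\mathbb E\int\mathcal J(p_t)<\infty$. Put $v_t=b_t-D\nabla\log p_t$. Let $\zeta$ be an independent vector whose density $\phi$ is a kernel, and define*

$$Y_t=X_t+\zeta,\quad q_t=p_t*\phi,\quad s_t=\nabla\log q_t(Y_t),\quad \bar h_t=\mathbb E[h(X_t)|Y_t,\mathcal Z_t].$$

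*Then*

$$\mathcal H(Y_{t_f}|\mathcal Z_{t_f})-\mathcal H(Y_0)=-\mathbb E\!\int s_t\cdot v_t-\tfrac12\mathbb E\!\int|\bar h_t-\hat h_t|^2,\tag{4}$$

$$\mathcal H(X_{t_f}|\mathcal Z_{t_f})-\mathcal H(X_0)=-\mathbb E\!\int\nabla\log p_t\cdot v_t-\mathcal I .\tag{5}$$

**Remark II.1.** Identity (5) goes back to [15] and underlies [1]. Our upper bounds must hold for irregular feedback, so we derive it by the mollification method used for Fokker–Planck equations [16].

*Proof.* Apply (3) to $\phi(y-\cdot)$. This gives

$$\mathrm dq=[-\nabla\cdot(q\bar b)+D\Delta q]\,\mathrm dt+q\,(\bar h-\hat h)\cdot\mathrm d\xi,$$

where bars denote conditional expectations given $Y_t=y$ and $\mathcal Z_t$.

Apply Itô's formula to $q\log q$ at fixed $y$. The stochastic integral is a square-integrable martingale, because $q(1+\log q)^2$ is bounded and $q|\bar h-\hat h|^2\le\|\phi\|_\infty\mathbb E[|h-\hat h|^2|\mathcal Z_t]$. Moreover,

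$$|\nabla q|+|\Delta q|\le Cq,\qquad |\nabla\cdot(q\bar b)|\le Cq\,\overline{|b|},\qquad |\log q(y)|\le C\Big(1+|y|+\int|x|\,\mathrm dp_t\Big),$$

the last by Jensen's inequality. These bounds justify Fubini's theorem and integration by parts in $y$, and we obtain

$$\mathcal H(Y_{t_f}|\mathcal Z_{t_f})-\mathcal H(Y_0)=\mathbb E\!\int\big(D|s|^2-s\cdot b\big)-\tfrac12\mathbb E\!\int|\bar h-\hat h|^2 .\tag{6}$$

Replace $\zeta$ by $\epsilon\zeta$ with $\epsilon\le1$. The left side of (6) is bounded above uniformly in $\epsilon$, by the second moment bound and by $\mathcal H(Y_0)\ge\mathcal H(X_0)$. The last term is at most $\mathcal I$ in absolute value. Hence $\mathbb E\int|s|^2$ is uniformly bounded. Lower semicontinuity and Fatou's lemma give $\mathbb E\int\mathcal J(p_t)<\infty$.

Now $\nabla q=\phi*\nabla p$, so $s_t=\mathbb E[\nabla\log p_t(X_t)|Y_t,\mathcal Z_t]$. Thus $\mathbb E|s|^2=\mathbb E[s\cdot\nabla\log p]$, and (6) becomes (4).

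Finally let $\epsilon\to0$. For $F(X)\in L^2$ one has $\mathbb E[F(X)|X+\epsilon\zeta]\to F(X)$ in $L^2$, by approximation with Lipschitz functions. Applying this conditionally on $\mathcal Z_t$, with dominated convergence, shows that the right side of (4) tends to that of (5). The entropies converge as well. Indeed, convolution increases entropy, while the reverse inequality in the limit follows from convergence of second moments and lower semicontinuity of relative entropy with respect to a Gaussian. ∎

## III. Stochastic thermodynamic model

The particle obeys (2) with $b_t=-\nabla U_t/\gamma$ and $D=k_BT/\gamma$. A protocol is *admissible* if $U_t$ is $C^2$ in $x$ and progressively measurable for $\mathcal Z_t$, and if (2) has a weak solution with

$$\mathbb E\!\int\big(|\nabla U_t|^2+|\Delta U_t|\big)<\infty .$$

As in [1], the potential jumps from a prescribed $U_{\rm i}$ at time $0$ and to a prescribed $U_{\rm f}$ at time $t_f$. Both have at most quadratic growth. The mean absorbed heat and the mean work are

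$$\mathcal Q=\mathbb E\!\int\big(D\Delta U_t-\gamma^{-1}|\nabla U_t|^2\big),\qquad \mathcal W=\mathbb E[U_{\rm f}(X_{t_f})-U_{\rm i}(X_0)]-\mathcal Q .$$

If $U$ is differentiable in time, Itô's formula identifies $\mathcal W$ with the usual $\mathbb E\int\partial_tU$ plus the two jumps. The form above also covers potentials driven by $\mathrm dZ$.

Let $\mathcal F(U,\mu)=\int U\mu-k_BT\,\mathcal H(\mu)$, and let $\Delta\mathcal F$ be its change between the unconditional endpoint laws. Put $\mathcal A=\mathbb E\int|v_t|^2$. Integration by parts gives $\mathcal Q=\mathbb E\int\nabla U\cdot v$. Since $\nabla U=-\gamma v-k_BT\nabla\log p$, equation (5) yields the identity of [1],

$$\mathcal W=\Delta\mathcal F+\gamma\mathcal A-k_BT(\mathcal I-\mathcal I_f).\tag{7}$$

### A. Power and efficiency

A *trap* is a smooth positive density $\mu$ with finite second moment, such that the derivatives of $\log\mu$ of every order $\ge2$ are bounded. A *cycle* in $\mu$ is an admissible protocol with $X_0\sim\mu$ and $U_{\rm i}=U_{\rm f}=-k_BT\log\mu$. An *engine* is a sequence of cycles in one trap, with $t_f\to\infty$, along which

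$$-\mathcal W/t_f\to P>0,\qquad \mathcal I/t_f\to\iota<\infty .$$

Its power is $P$, and its efficiency is $\eta=P/(k_BT\iota)$, as in [1], [5]. Let $\mathcal P(\eta)$ be the supremum of $P$ over engines of efficiency $\eta$, and let $\mathcal P^*=\sup_\eta\mathcal P(\eta)$. From now on,

$$\kappa:=(1-\eta)D .$$

A cycle starts in equilibrium, so $\Delta\mathcal F\ge0$. Then (7) gives $\gamma\mathcal A\le k_BT\,\mathcal I+\mathcal W$, and every engine satisfies

$$\limsup\ \mathcal A/t_f\le\kappa\iota .\tag{8}$$

### B. Information rate in equilibrium

Let the sensor observe the stationary diffusion

$$\mathrm dX_t=\kappa\nabla\log\mu(X_t)\,\mathrm dt+\sqrt{2\kappa}\,\mathrm dB_t,\qquad X_0\sim\mu .$$

This is a particle with friction $\gamma/(1-\eta)$ in thermal equilibrium in the trap $\mu$. By stationarity, $\frac12\mathbb E|h(X_t)-\hat h_t|^2$ decreases to a limit $\iota(\mu,\kappa)$, which is the mutual information rate. Define

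$$\mathcal C(\kappa)=\sup_\mu\ \iota(\mu,\kappa).$$

Neither feedback nor work enters this definition.

## IV. Tempered feedback

A *regular flow* is a pair $(\mu_t,\varphi_t)$, smooth in $(t,x)$, in which each $\mu_t$ is a trap and $\partial_t\mu+\nabla\cdot(\mu\nabla\varphi)=0$. We require the spatial derivatives of $\log\mu_t$ and $\varphi_t$ of each order $\ge2$ to be bounded on $[0,t_f]\times\mathbb R^d$. Its action is $\mathcal A_0=\iint|\nabla\varphi_t|^2\mu_t\,\mathrm dx\,\mathrm dt$.

The associated *model particle* is

$$\mathrm d\tilde X_t=(\nabla\varphi_t+\kappa\nabla\log\mu_t)(\tilde X_t)\,\mathrm dt+\sqrt{2\kappa}\,\mathrm dB_t,\qquad\tilde X_0\sim\mu_0 .\tag{9}$$

It has law $\mu_t$ and receives no feedback. The controller feeds the actual record into the filter of (9), obtains a density $p_t$, and applies

$$U_t=-\gamma\varphi_t-(1-\eta)k_BT\log\mu_t-\eta\,k_BT\log p_t .\tag{10}$$

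**Proposition IV.1.** *For every sensor, regular flow and $\eta\in(0,1)$, the law (10) is admissible when $X_0\sim\mu_0$. The controlled particle has law $\mu_t$ and conditional law $p_t$. Its record has the same law as the record of the model particle. Moreover,*

$$\boxed{\ \mathcal W=\Delta\mathcal F+\gamma\mathcal A_0-\eta\,k_BT(\mathcal I-\mathcal I_f)\ }\tag{11}$$

**Remark IV.1.** Suppose the Wasserstein geodesic between the endpoints is a regular flow, as it is for Gaussian endpoints. Then $\mathcal A_0=\mathrm W_2^2/t_f$ along it. Thus (1) becomes an equality once its information term is multiplied by $\eta$, whatever the sensor.

**Remark IV.2.** Matching the potential to the posterior, which corresponds to $\eta=1$, is the known prescription for reversible feedback [17], [18]. Exchanging diffusion for a drift along the score is familiar from generative diffusion models [19]. Here a partial exchange is made inside the filter. This is what makes the closed loop solvable.

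*Proof.* Write $\rho_t=p_t/\mu_t$. Let $\mathbb Q$ be a measure under which $Z$ is a Brownian motion independent of $B$ and $X_0$.

*Step 1: the model filter.* Let $u_t$ be the unnormalized filter density of (9), so that $p_t=u_t/\int u_t$ and $\mathbb E_{\mathbb Q}u_t=\mu_t$. Let $\tilde{\mathcal L}$ be the generator of (9). The pathwise form of the Zakai equation [20] states that $w=e^{-h\cdot Z_t}u$ solves

$$\partial_tw=e^{-h\cdot Z_t}\,\tilde{\mathcal L}^*\big(e^{h\cdot Z_t}w\big)-\tfrac12|h|^2w,\qquad w_0=\mu_0 .\tag{12}$$

By local parabolic regularity and the strong maximum principle, $u$ is positive and its spatial derivatives are continuous in $(t,x)$.

We need moment bounds on $\log\rho_t$. Run (9) backward from the point $x$ at time $t$. The resulting diffusion $\bar X^x$ has drift $-\nabla\varphi+\kappa\nabla\log\mu$ and additive noise [21]. Hence all $x$-derivatives of $h(\bar X^x_s)$ of order $\ge1$ are bounded by deterministic constants. Bayes' formula reads

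$$u_t(x)=\mu_t(x)\,\bar{\mathbb E}\,e^{\theta(x)},\qquad \theta(x)=\int_0^th(\bar X^x_s)\cdot\mathrm dZ_s-\tfrac12\int_0^t|h(\bar X_s^x)|^2\mathrm ds,$$

where $\bar{\mathbb E}$ averages over the backward noise.

After tilting by $e^{\theta(x)}$, the process $Z-\int h(\bar X^x)\mathrm ds$ is Brownian given that noise. Each derivative of $\theta$ at $x$ is then conditionally Gaussian, with bounded mean and variance. We may therefore differentiate under $\bar{\mathbb E}$. Jensen's inequality bounds $|\nabla\log\rho_t|^2+|\Delta\log\rho_t|$ by $C\,\bar{\mathbb E}[e^\theta(|\nabla\theta|^2+|\Delta\theta|)]/\bar{\mathbb E}e^\theta$, and so

$$\sup_{t\le t_f}\ \mathbb E_{\mathbb Q}\int\big(|\nabla\log\rho_t|^2+|\Delta\log\rho_t|\big)u_t\,\mathrm dx<\infty .\tag{13}$$

*Step 2: the closed loop.* The drift produced by (10) is

$$b=\nabla\varphi+\kappa\nabla\log\mu+(D-\kappa)\nabla\log u .$$

Hence the generator $\mathcal L=b\cdot\nabla+D\Delta$ satisfies $\mathcal L^*u=\tilde{\mathcal L}^*u$. So $w$ also solves (12) with $\mathcal L$ in place of $\tilde{\mathcal L}$.

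Under $\mathbb Q$, solve the first equation of (2) up to explosion. Let $\tau_R$ be the exit time from the ball of radius $R$, and put $\Lambda_t=\exp\big(\int_0^th(X)\cdot\mathrm dZ-\frac12\int_0^t|h(X)|^2\mathrm ds\big)$. Define

$$u^R_t(x)\,\mathrm dx=\mathbb E_{\mathbb Q}\big[\Lambda_t\,;\,X_t\in\mathrm dx,\ t<\tau_R\,\big|\,\mathcal Z_t\big].$$

Integrate $\int h\cdot\mathrm dZ$ by parts and apply the Girsanov and Feynman–Kac formulas at fixed $Z$. They show that $e^{-h\cdot Z_t}u^R$ solves the same equation as $w$ inside the ball, with the same initial data and zero boundary values. The maximum principle gives $u^R\le u$.

By (13), the expectation of $\int_0^{t_f\wedge\tau_R}|b|^2\mathrm dt$ under $\Lambda_{t_f\wedge\tau_R}\mathbb Q$ is therefore bounded uniformly in $R$. So the event $\tau_R\le t_f$ has probability $O(R^{-2})$ under this measure. It follows that $\mathbb E_{\mathbb Q}\int u^R_t\,\mathrm dx\to1$, whence $u^R_t\uparrow u_t$.

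Thus $\Lambda_{t_f}\mathbf 1_{\{\text{no explosion}\}}\mathbb Q$ is a probability measure under which (2) holds. By Bayes' formula the conditional law of $X_t$ is $p_t$. The record has $\mathbb Q$-density $\int u_{t_f}\mathrm dx$, as it does for the model. In particular $\mathbb Ep_t=\mu_t$. Admissibility follows from (13).

*Step 3: the work.* Here $v=\nabla\varphi-\kappa\nabla\log\rho$. Since $\mathbb E\rho_t\equiv1$, every deterministic field $F\in L^2(\mu_t)$ satisfies

$$\mathbb E[F\cdot\nabla\log\rho_t]=\int F\cdot\nabla(\mathbb E\rho_t)\,\mu_t\,\mathrm dx=0 .\tag{14}$$

With $\mathcal R=\mathbb E\int|\nabla\log\rho_t|^2$, this gives $\mathcal A=\mathcal A_0+\kappa^2\mathcal R$ and

$$-\mathbb E\!\int\nabla\log p\cdot v=\mathcal H(\mu_{t_f})-\mathcal H(\mu_0)+\kappa\mathcal R .$$

Comparison with (5) yields

$$\kappa\mathcal R=\mathcal I-\mathcal I_f .\tag{15}$$

Substituting in (7), with $\gamma\kappa=(1-\eta)k_BT$, proves (11). ∎

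**Proposition IV.2.** *Let $\eta\in(0,1)$, and let $\mu$ be a trap with $\iota(\mu,\kappa)>0$. With $\mu_t\equiv\mu$ and $\varphi\equiv0$, the law (10) defines an engine of efficiency $\eta$ and power $\eta k_BT\,\iota(\mu,\kappa)$.*

*Proof.* For any trap, (15) gives $\kappa\mathcal R\le\mathcal I$. Hence there is a sequence of times $t\to\infty$ along which

$$\tfrac12\mathbb E|h-\hat h_t|^2\to\iota(\mu,\kappa),\qquad\limsup\ \kappa\,\mathbb E|\nabla\log\rho_t|^2\le\iota(\mu,\kappa).\tag{16}$$

By (14),

$$\mathbb E\mathcal J(p_t)=\mathcal J(\mu)+\mathbb E|\nabla\log\rho_t|^2 .\tag{17}$$

End the cycles at these times. Stam's and Jensen's inequalities show that $\mathcal I_f$ stays bounded. Now divide (11) by $t_f$. ∎

## V. Maximal power at given efficiency

A sensor is *translation-invariant* if $|h(x)-h(y)|$ depends only on $x-y$. Linear sensors and the quadrature interferometer $(\cos kx,\sin kx)$ have this property. So does a band-limited camera with a periodic field of view, whose channels are the Fourier coefficients $c_ke^{ik\cdot x}$ of the image.

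The following is our main result.

**Proposition V.1.** *For every sensor $h:\mathbb R^d\to\mathbb R^m$ in the sense of Section II and every $\eta\in(0,1)$,*

$$\boxed{\ \eta k_BT\,\mathcal C(\kappa)\ \le\ \mathcal P(\eta)\ \le\ K\,\eta k_BT\,\mathcal C(\kappa),\qquad\kappa=(1-\eta)D\ }\tag{18}$$

*where one may take*

1. *$K=(9+\sqrt{17})/8<1.65$ if $h$ is translation-invariant;*
2. *$K=10/3$ if $m=1$;*
3. *$K=\min\{\frac32m+2,\ 6d\}$ in general.*

**Remark V.1.** The upper bound covers all admissible potentials, with arbitrary dependence on the past record. In a suitable static trap, the law (10) thus delivers at least 60% of the power of any engine of the same efficiency in case 1. In case 2 the corresponding fraction is 30%, up to an arbitrarily small loss. In case 1 the proof shows that any sufficiently wide Gaussian trap will do.

The lower bound is Proposition IV.2. For the upper bound, fix an engine of efficiency $\eta$ and information rate $\iota$. We must show that $\iota\le K\mathcal C$, where $\mathcal C=\mathcal C(\kappa)$. The idea is to build the bound out of the equilibrium filter itself.

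### A. An auxiliary measurement

We first use a fictitious noisy reading of the position, in the manner of genie-aided converses in information theory.

**Proposition V.2.** *Let $\zeta$ have a density $\phi$ with finite second moment and finite Fisher information. Let $f$ be Lipschitz, with $\frac12\mathbb E|h(x)-f(x+\zeta)|^2\le A$ for all $x$. Then every engine satisfies*

$$\iota\le A+\tfrac12\sqrt{\kappa\,\iota\,\mathcal J(\phi)} .\tag{19}$$

*Proof.* Adding to $\zeta$ a small independent vector with a kernel density does not increase $\mathcal J$, and changes $A$ arbitrarily little. So assume that $\phi$ is a kernel, and use the notation of Proposition II.1. By orthogonality,

$$\mathcal I=\tfrac12\mathbb E\!\int|h-\bar h|^2+\tfrac12\mathbb E\!\int|\bar h-\hat h|^2 .$$

The first term is at most $At_f$, since $f(Y_t)$ is a competing estimate of $h(X_t)$. The second is given by (4).

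Put $\sigma=\nabla\log\phi(\zeta)$. Since $\nabla q=p*\nabla\phi$, we have $s_t=\mathbb E[\sigma|Y_t,\mathcal Z_t]$. Therefore $\mathbb E[s_t\cdot\sigma]=\mathbb E|s_t|^2$, and

$$\mathbb E|s_t-\sigma/2|^2=\mathcal J(\phi)/4 .$$

The vector $\sigma$ is centered and independent of $v_t(X_t)$, so $\mathbb E[s_t\cdot v_t]=\mathbb E[(s_t-\sigma/2)\cdot v_t]$. Apply the Cauchy–Schwarz inequality and use $\mathcal H(Y_{t_f}|\mathcal Z_{t_f})\ge\mathcal H(\phi)$. This gives

$$\mathcal I\le\mathcal H(Y_0)-\mathcal H(\phi)+At_f+\tfrac12\sqrt{t_f\,\mathcal A\,\mathcal J(\phi)} .\tag{20}$$

Divide by $t_f$ and apply (8). ∎

Taking $f=h$ shows that $\mathcal C<\infty$, by Proposition IV.2. Letting $\zeta$ shrink shows that no engine has $\eta=1$. Also, (20) and $\gamma\mathcal A\le k_BT\mathcal I$ bound $\mathcal I/t_f$ for long work-producing cycles in a given trap. So the requirement $\iota<\infty$ excludes nothing.

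### B. Translation-invariant sensors

*Proof of case 1.* Write $|h(x)-h(y)|^2=\Gamma(x-y)$. Let $\zeta,\zeta',\zeta''$ be independent with density $\phi$. Take the Pitman-type estimator [22] $f(y)=\mathbb E\,h(y-\zeta')$. The bias–variance decomposition in $\zeta'$ gives, for every $x$,

$$\mathbb E|h(x)-f(x+\zeta)|^2=\mathbb E\,\Gamma(\zeta-\zeta')-\tfrac12\mathbb E\,\Gamma(\zeta'-\zeta'')=\operatorname{Var}_\phi h,$$

where $\operatorname{Var}$ is the total variance. Thus, for every $\phi$ allowed in Proposition V.2,

$$\iota\le\tfrac12\operatorname{Var}_\phi h+\tfrac12\sqrt{\kappa\,\iota\,\mathcal J(\phi)} .\tag{21}$$

Choose for $\phi$ a realization of the posterior $p_t$ of the equilibrium particle in a trap $\mu$, and average over realizations. Jensen's inequality, (16) and (17) give

$$\iota\le\iota(\mu,\kappa)+\tfrac12\sqrt{\iota\,\big(\iota(\mu,\kappa)+\kappa\mathcal J(\mu)\big)} .$$

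For Gaussian traps of growing width, $\mathcal J(\mu)\to0$. Hence $\iota\le\mathcal C+\frac12\sqrt{\iota\,\mathcal C}$, that is, $\sqrt\iota\le\frac{1+\sqrt{17}}4\sqrt{\mathcal C}$. ∎

### C. General sensors

Without symmetry, we show that a sensor which learns slowly in every trap is uniformly close to a slowly varying one.

**Proposition V.3.** *For every sensor and $\eta\in(0,1)$, there is a map $g:\mathbb R^d\to\mathbb R^m$ with $|h-g|\le\varepsilon$ and $\operatorname{Lip}(g)\le L$, where*

$$\varepsilon^2=\tfrac83\,\mathcal C,\qquad\kappa L^2=\tfrac83\,\mathcal C^2 .$$

*In particular $\mathcal C>0$, since $h$ is nonconstant.*

*Proof.* Let $\|\nabla g\|$ be the operator norm of the Jacobian, and put

$$F_g=\tfrac12|h-g|^2+\sqrt{2\kappa/3}\,\|\nabla g\| .$$

Fix $\lambda>\frac43\mathcal C$ and a trap $\mu$. By (16), at some time $t$ the equilibrium filter satisfies

$$\tfrac12\mathbb E|h-\hat h_t|^2+\tfrac\kappa3\mathbb E|\nabla\log\rho_t|^2<\lambda .\tag{22}$$

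Define

$$g(x)=\mathbb E[\hat h_t\,\rho_t(x)],\quad S_1(x)=\mathbb E[|\hat h_t-g(x)|^2\rho_t(x)],\quad S_2(x)=\mathbb E\frac{|\nabla\rho_t(x)|^2}{\rho_t(x)} .$$

Since $\mathbb E\rho_t\equiv1$, the left side of (22) equals $\int(\frac12|h-g|^2+\frac12S_1+\frac\kappa3S_2)\,\mathrm d\mu$. For the same reason, the weak derivative of $g$ is

$$\nabla g(x)=\mathbb E\big[(\hat h_t-g(x))\nabla\rho_t(x)^{\top}\big].$$

Hence $\|\nabla g\|\le\sqrt{S_1S_2}$, and the arithmetic–geometric mean inequality gives $\int F_g\,\mathrm d\mu<\lambda$. Multiplying $g$ by a wide cutoff preserves this strict inequality, so we may assume that $g$ has compact support.

Next let $\nu$ be any probability measure on the closed ball of radius $R$, and let $n_\delta$ be the density of $N(0,\delta^2I)$. Then $\mu=\nu*n_\delta$ is a trap: apart from a quadratic term, the derivatives of $\log\mu$ are multiples of cumulants of laws supported in the ball. Take the corresponding $g$. Jensen's inequality and $|h-h*n_\delta|=O(\delta)$ give

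$$\int F_{g*n_\delta}\,\mathrm d\nu\le\lambda+O(\delta).$$

Thus $\inf_{g\in C^1}\int F_g\,\mathrm d\nu\le\frac43\mathcal C$ for every such $\nu$.

This integral is convex in $g$. It is affine and weakly continuous in $\nu$, which ranges over a compact convex set. The minimax theorem [23] therefore gives

$$\inf_{g\in C^1}\ \max_{|x|\le R}F_g(x)\le\tfrac43\,\mathcal C .$$

Take near-minimizers as $R\to\infty$ and apply the Arzelà–Ascoli theorem. ∎

*Proof of cases 2 and 3.* Let $r=\iota/\mathcal C$, and take $g$ from Proposition V.3.

*The bound in terms of $d$.* Use Proposition V.2 with $f=g$ and $\zeta\sim N(0,\frac\kappa{4\mathcal C}I)$. Then $\kappa\mathcal J(\phi)=4d\,\mathcal C$, and we may take

$$A=\tfrac12\varepsilon^2(1+\sqrt d/2)^2\le3d\,\mathcal C .$$

So $r\le3d+\sqrt{dr}$, which forces $r<6d$.

*The bound in terms of $m$.* Mollify $g$, at an arbitrarily small cost in $\varepsilon$. For the controlled particle, set

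$$G_t=g(X_t)-\hat g_t,\qquad H_t=h(X_t)-\hat h_t,\qquad M_t=\mathbb E[G_tH_t^\top|\mathcal Z_t].$$

Apply Itô's formula to $|g(X_t)|^2$ and, using (3), to $|\hat g_t|^2$. Integration by parts replaces $b\cdot\nabla+D\Delta$ by $v\cdot\nabla$ under $p_t$. Subtracting the two results gives

$$\mathbb E|G_{t_f}|^2-\mathbb E|G_0|^2=2\,\mathbb E\!\int G_t\cdot(\nabla g)v_t-\mathbb E\!\int\operatorname{tr}(M_tM_t^\top).$$

Write $\langle G,H\rangle=t_f^{-1}\mathbb E\int G_t\cdot H_t$, with norm $\|\cdot\|$. Since $\operatorname{tr}(MM^\top)\ge(\operatorname{tr}M)^2/m$, Jensen's inequality yields

$$\langle G,H\rangle^2\le2mL\,\|G\|\sqrt{\mathcal A/t_f}+O(1/t_f).$$

We also have $\|H\|^2\to2\iota$ and $\|G-H\|\le\varepsilon$. Pass to a subsequence with $\|G\|\to y$. Assume $z:=2\iota-\varepsilon^2>0$, since otherwise $r\le\frac43$. By polarization, $\liminf\langle G,H\rangle\ge(y^2+z)/2$. With (8),

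$$\tfrac14(y^2+z)^2\le2mL\,y\sqrt{\kappa\iota},$$

and in particular $y>0$. The arithmetic–geometric mean inequality gives $(y^2+z)^2\ge16y(z/3)^{3/2}$. Hence $(z/3)^3\le m^2\kappa L^2\iota/4$. Inserting the values of $\varepsilon$ and $L$, we find

$$\big(r-\tfrac43\big)^3\le\tfrac94m^2r .$$

The function $(r-\frac43)^3/r$ increases for $r>\frac43$. The inequality fails at $r=\frac32m+2$, and for $m=1$ it already fails at $r=\frac{10}3$. This completes the proof of Proposition V.1. ∎

## VI. Explicit formulas

Let $\omega(\ell)=\sup_{|x-y|\le\ell}|h(x)-h(y)|$. Define the *resolution length* $\ell_\eta$ as the unique solution of

$$\ell\,\omega(\ell)=\sqrt{(1-\eta)D}.$$

Up to a constant, it is the displacement that the sensor can just resolve in the time the model particle needs to diffuse across it. Define also

$$\mathcal E=\inf_\phi\Big\{\tfrac14\iint|h(x)-h(y)|^2\phi(x)\phi(y)\,\mathrm dx\,\mathrm dy+\tfrac D{16}\,\mathcal J(\phi)\Big\},$$

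over densities with finite second moment. In terms of $\sqrt\phi$, this is a ground-state problem of the type introduced by Pekar for the polaron.

**Proposition VI.1.** *For every sensor and $\eta\in(0,1)$,*

$$\boxed{\ \frac1{14}\ \le\ \frac{\ell_\eta^2\ \mathcal P(\eta)}{\eta(1-\eta)\,k_BT\,D}\ \le\ 3d\ }\tag{23}$$

*For every translation-invariant sensor,*

$$\boxed{\ \tfrac35\,\mathcal E\ \le\ \tfrac34\,\mathcal C(D/4)\ \le\ \frac{\mathcal P^*}{k_BT}\ \le\ \mathcal E\ \le\ \tfrac54\,\mathcal C(D/4)\ }\tag{24}$$

**Remark VI.1.** For a translation-invariant sensor, the maximal power is thus $k_BT$ times the equilibrium information rate at four times the friction, to within 25%.

**Remark VI.2 (Linear Gaussian setting).** Take $h(x)=x/\sigma_v$ on the line, with a Gaussian trap of diverging width. The stationary posterior variance is $\Sigma=\sigma_v\sqrt{2\kappa}$. The law (10) becomes a harmonic potential of stiffness $\eta k_BT/\Sigma$ centered at the Kalman estimate, with power $\eta k_BT\sqrt{\kappa/2}/\sigma_v$. This recovers the steady-state formulas of [1] at $\mathrm{SNR}=4(1-\eta)/\eta^2$.

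*Proof.* Write $\ell=\ell_\eta$ and $a^2=\mathcal C\ell^2/\kappa$. Proposition V.3 gives $\omega(\ell)\le2\varepsilon+L\ell$, that is, $1\le\sqrt{8/3}\,(2a+a^2)$. Hence $a^2\ge1/14$, and (18) gives the lower bound in (23).

For the upper bound, use (19) with $f=h$ and $\zeta\sim N(0,\ell^2I/4)$. Since $\omega(|\zeta|)\le\omega(\ell)(1+|\zeta|/\ell)$, the ratio $r=\iota\ell^2/\kappa$ satisfies $r\le\frac98d+\sqrt{dr}$. Thus $r<3d$.

For (24), note that $P/(k_BT)=\iota-\kappa\iota/D$. Insert (21) and maximize the resulting quadratic in $\sqrt{\kappa\iota}$. This gives $P\le k_BT\,\mathcal E$. Testing $\mathcal E$ on equilibrium posteriors in wide Gaussian traps, as in Section V-B, gives $\mathcal E\le(1+\frac D{16\kappa})\,\mathcal C(\kappa)$. Now take $\eta=\frac34$ and use the lower bound in (18). ∎

## VII. Dependence on the dimension

**Proposition VII.1.** *There is an absolute constant $c>0$ with the following property. For all large $d$, some sensor with $m=d$ and some $\eta\in(0,1)$ satisfy*

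$$\mathcal P(\eta)\ge c\,d\,\eta k_BT\,\mathcal C(\kappa).$$

**Remark VII.1.** The sensor below has exponentially many separated detection sites. An equilibrium particle passes between them at a bounded rate. A trap that contracts and expands can redistribute the particle at a rate of order $d$ and still produce work.

*Proof.* Choose units with $k_BT=\gamma=1$, and let $C$ denote absolute constants. Take a maximal $1$-separated set of unit vectors $e_1,\dots,e_N$. The standard cap and volume estimates give $d/8\le\log N\le d\log3$. Let $\psi:\mathbb R^d\to[0,1]$ be smooth and $10$-Lipschitz, equal to $1$ for $|x|\le\frac18$ and to $0$ for $|x|\ge\frac14$. Set

$$h(x)=d\sum_j\psi(x-e_j)\,e_j,\qquad f_1(x)=\sum_j\psi(x-e_j),\qquad f_2(x)=\sum_j\psi\Big(\frac{x-e_j}2\Big).$$

*Step 1: $\mathcal C(\kappa)\le Cd$ for all $\kappa\le1$.* Let $X$ be in equilibrium in any trap, and let $t_f\ge1$. We use the forward–backward argument of Lyons and Zheng [24]. For smooth compactly supported $F$, write Itô's formula for $F(X_t)$ and for $F(X_{t_f-t})$. By reversibility the drifts cancel on subtraction. So each increment of $2F(X)$ is a difference of increments of two martingales, each with quadratic variation rate $2\kappa|\nabla F|^2$. In particular,

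$$\mathbb E|F(X_t)-F(X_s)|^2\le2\kappa|t-s|\int|\nabla F|^2\mathrm d\mu .\tag{25}$$

Let $j_t$ be the index of the last ball $|x-e_j|\le\frac14$ visited, with $j_t=0$ and $e_0=0$ before the first visit. Then $h(X_t)=d\,f_1(X_t)e_{j_t}$.

Between visits to different balls, $f_2(X)$ falls from $1$ to $0$, so one of its two martingales moves by at least $1$. Count the successive displacements of size $\frac12$ of each martingale. Their expected number is at most four times its expected quadratic variation. Hence $j_t$ changes at most $Ct_f$ times on average.

Let $S$ consist of the samples of $j_t$ at spacing $d^{-2}$, together with the samples of $f_1(X_t)$ at spacing $1/d$, the latter perturbed by independent $N(0,1/d)$ errors.

- The label samples have entropy at most $Ct_f(\log d+\log N)$, since the expected fraction of steps with a change is at most $Cd^{-2}$.
- By (25), successive noisy samples differ by $C/d$ in mean square. The Gaussian entropy bound shows that together they carry at most $Cd\,t_f$ nats about $X$.
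- Using the latest samples in $d\,f_1e_j$ estimates $h(X_t)$ with integrated mean square error at most $Cd\,t_f$. Hence $I(X;Z|S)\le Cd\,t_f$ by [13].

Therefore $\mathcal I\le I(X;S)+I(X;Z|S)\le Cd\,t_f$.

*Step 2: an engine of power at least $cd^2$.* Let $\mu=\frac1N\sum_jN(e_j,\epsilon^2I)$, with $\epsilon^2d\le1$, and let $\tau=1024/d$. Take a smooth $4\tau$-periodic function $\lambda$ with values in $[\delta,1]$ and $|\dot\lambda|\le2/\tau$. In each period let it equal $1$ on one interval of length $\tau$, called the plateau, and $\delta$ on another such interval.

Let $\mu_t$ be the dilation of $\mu$ by $\lambda(t)$, and let $\varphi_t=\dot\lambda|x|^2/(2\lambda)$. This is a regular flow with action at most $16/\tau=d/64$ per period. Apply (10) with tempering parameter $\frac12$. The rescaled model particle $\tilde X_t/\lambda(t)$ is the equilibrium diffusion in $\mu$, run at speed $\lambda^{-2}$.

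Let $a_k$ index the site nearest to $\tilde X$ at the start of the $k$-th plateau. Let $\hat a_k$ index the site nearest to the increment of $Z/(d\tau)$ over that plateau.

As $\epsilon\to0$, the law of $a_k$ tends to the uniform law. Also $\int\|\nabla h\|^2\mathrm d\mu\to0$, so by (25) the signal part of the increment approaches $e_{a_k}$ in probability. Its noise part has mean square $1/(d\tau)=1/1024$. Thus $\mathbb P(\hat a_k\ne a_k)\le1/256+o(1)$, uniformly in $k$ and $\delta$.

Fix a small $\epsilon$ and let $\delta\to0$. The equilibrium diffusion is reversible and ergodic, and it runs for a time at least $\tau/\delta^2$ between plateaus. By the Markov property, the entropy of $a_k$ given all earlier labels tends to its unconditional entropy, uniformly in $k$. For large $d$ and small $\epsilon,\delta$, Fano's inequality then shows that $\mathcal I$ grows by at least $\frac12\log N\ge d/16$ per period.

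As in Proposition IV.2, (15) and Stam's inequality keep $\mathcal I_f$ bounded along a sequence of horizons. The term $\Delta\mathcal F$ is bounded too. By (11), a subsequence defines an engine with

$$P\ge\frac1{4\tau}\Big(\frac d{32}-\frac d{64}\Big)=2^{-18}d^2 .$$

Its efficiency lies in $(0,\frac12]$. Comparison with Step 1 proves the claim. ∎

## VIII. Concluding remarks

For overdamped engines with smooth sensors in white noise, an equilibrium information rate determines the whole power–efficiency frontier up to the factor $K$. This factor is an absolute constant for translation-invariant sensors and for scalar sensors. The tempered law (10) comes within this factor of the frontier, and it requires only the filter of a particle that receives no feedback.

This answers the question of [1] up to $K$. We have not identified the exactly optimal law for a general nonlinear sensor, and we do not claim that the constants in cases 1 and 2 are best possible. The potential is unconstrained and, as in [1], the costs of sensing and computation are not charged. Limited actuation, photon-counting noise and underdamped dynamics are not treated here.
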